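\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Ent}[1]{\mathrm{Ent}(#1)}
\newcommand{\Erg}{\mathrm{Erg}}
\newcommand{\Age}{\mathrm{Age}}
\newcommand{\depth}{\mathrm{depth}}
\newcommand{\defn}[1]{{\bf #1}}

\begin{document}

\title{Entropy functions in random-free classes of hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix $k\ge3$, and call a hereditary class of $k$-uniform hypergraphs random-free if every ergodic invariant measure concentrated on it is sampled from a Borel hypergraph. We determine how fast the entropy functions of these measures can grow. For non-decreasing $f$, one of them is $\Omega(f(n))$ if and only if $\sum_{n\le N}f(n)/n^k=O(\log N)$. The entropy is always $O(n^{k-1}\log n)$ and can have this order infinitely often, but its ratio to $n^{k-1}$ cannot tend to infinity. This is the hypergraph counterpart of the $O(n\log n)$ bound of Hatami and Norine for graphs. It contrasts with the theorem of Ackerman, Freer and Patel that an unrestricted Borel hypergraph can reach any rate in $o(n^k)$. We also show that the entropy exponents of hereditary classes, defined using their ergodic measures, form the set $\{0,1\}\cup[2,k]$, and that those of random-free classes form the set $\{0,1\}\cup[2,k-1]$.
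\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

An invariant measure on $k$-uniform hypergraphs is the distribution of a random hypergraph on $\N$ whose law is unaffected by relabeling the vertices. Its \emph{entropy function} records, for each $n$, the entropy of the hypergraph induced on the first $n$ vertices. The simplest such measures come from choosing independent points in a fixed Borel hypergraph, so that all of the randomness lies in the vertices. We ask how much entropy is possible in a hereditary class whose ergodic invariant measures are all of this kind. Following the usage for graphs, we call such a class \emph{random-free}.

For graphs the answer is known. A sample from a Borel graph has entropy $o(n^2)$, by results of Aldous \cite{Ald85} and Janson \cite{Jan13}. Hatami and Norine proved two complementary theorems: no smaller bound holds for all Borel graphs \cite[Theorem~1.1]{HN13}, but within a random-free hereditary class the bound improves to $O(n\log n)$ \cite[Theorem~1.2]{HN13}.

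Ackerman, Freer and Patel extended the first of these theorems to every $k$. A sample from a Borel hypergraph has entropy $o(n^k)$, and whenever $\gamma(n)\to0$ there is one with entropy $\Omega(\gamma(n)n^k)$ \cite[Lemma~3.2 and Theorem~3.5]{AFP18}. Here we find the extension of the second. For $k\ge3$ and $\gamma(n)n^k$ non-decreasing, their theorem can be realized inside a random-free class exactly when
\[
\sum_{n=1}^N\gamma(n)=O(\log N).
\]
The best upper bound that we can extract from earlier work for these classes is $O(n^{k-\varepsilon})$, with $\varepsilon>0$ depending on the class. It follows from a counting theorem of Terry \cite{Ter18}; see Proposition~\ref{top}.

In \S\ref{slice-sec} we describe random-free classes in terms of the VC-dimension of their two-dimensional slices. For graphs such a description is due to Lov\'asz and Szegedy \cite{LS10}. For hypergraphs it is a version, for invariant measures, of the connection between slicewise VC-dimension and homogeneous partitions found by Chernikov and Towsner \cite{CT20} and by Terry and Wolf \cite{TW21}. We include a direct proof of the form that we need. Bounds on the sizes of such partitions appear in \cite{Ter24}, \cite{GSW25} and \cite{ST26}.

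Section~\ref{upper-sec} contains the upper bounds. Theorem~\ref{upper} gives the pointwise bound $O(n^{k-1}\log n)$ together with the bound on partial sums. The latter fails for graphs, where entropy of order $n\log n$ can persist for all $n$. For $k\ge3$ it confines the logarithmic factor to a sparse set of scales.

In Section~\ref{latin-sec} we construct matching examples from nested random Latin hypercubes. This yields our main result, Theorem~\ref{main}. For each $k$, all of the examples lie in one random-free class, which is defined by finitely many forbidden induced subhypergraphs.

Section~\ref{general-sec} treats arbitrary hereditary classes. As noted in \cite[\S3]{AFP18}, for $k\ge3$ an ergodic measure with entropy $o(n^k)$ need not come from a Borel hypergraph. So there is a second candidate for the hypothesis of the Hatami--Norine bound, namely that all ergodic measures on the class have entropy $o(n^k)$. Theorem~\ref{spectrum} lists the possible growth exponents of hereditary classes, and shows that this weaker hypothesis allows every exponent in $[2,k)$.

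\subsection{Preliminaries}

\emph{Throughout, $k\ge3$ is fixed, $s:=k-1$, and hypergraphs are $k$-uniform.}

Write $[n]:=\{0,\dots,n-1\}$. Logarithms have base $2$. The notation $f=\Omega(g)$ means that $f(n)\ge cg(n)$ for some $c>0$ and all large $n$. We write $h(Z)$ for entropy and $h(Z\mid Z')$ for averaged conditional entropy.

We identify a random hypergraph $X$ on $\N$ with its edge indicators $X_J$, where $J$ ranges over the $k$-subsets of $\N$. Its distribution $\mu$ is an \defn{invariant measure} if it is preserved by all permutations of $\N$. It is \defn{ergodic} if, in addition, every almost invariant event has probability $0$ or $1$. The \defn{entropy function} of $\mu$ is the non-decreasing function $\Ent\mu(n):=h(X|_{[n]})$.

\begin{theorem}[{Aldous--Hoover--Kallenberg; see \cite[Chapter~7]{Kal05}}]\label{AHK}
For an invariant measure $\mu$, the following are equivalent.
\begin{itemize}
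\item[(a)] $\mu$ is ergodic.
\item[(b)] Restrictions to disjoint finite sets of vertices are independent.
\item[(c)] $\mu$ is the distribution of $X_J=\Phi(\langle\zeta_S\rangle_{\emptyset\ne S\subseteq J})$, where the $\zeta_S$ are independent and uniform in $[0,1]$, and $\Phi$ is a $\{0,1\}$-valued Borel function that does not depend on how $J$ is ordered.
\end{itemize}
\end{theorem}

\begin{definition}
A \defn{Borel hypergraph} is a hypergraph whose vertex set is a standard probability space and whose edge relation is Borel. To sample from it, choose independent points $U_0,U_1,\dots$ and make $J$ an edge when the points $U_i$, for $i\in J$, form an edge. The resulting invariant measure is said to be \defn{Borel-sampled}.
\end{definition}

Borel-sampled measures are ergodic. By pulling back along a measure-preserving map we may always take the vertex set to be $[0,1]$ with Lebesgue measure, as in \cite{AFP18}.

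\begin{definition}
A \defn{hereditary class} is a class $\K$ of finite hypergraphs that is closed under isomorphism and induced subhypergraphs, and has arbitrarily large members. Let $\K_n$ be the set of its members with vertex set $[n]$.

For an invariant measure $\mu$, let $\Age(\mu)$ be the hereditary class of finite hypergraphs that occur as induced subhypergraphs with positive probability. Let $\Erg(\K)$ be the set of ergodic invariant measures $\mu$ with $\Age(\mu)\subseteq\K$. We call $\K$ \defn{random-free} if every member of $\Erg(\K)$ is Borel-sampled.
\end{definition}

Almost surely, every finite induced subhypergraph of a sample from $\mu$ lies in $\Age(\mu)$. The set $\Erg(\K)$ is non-empty by Ramsey's theorem. It is weakly compact, because condition (b) above is preserved under weak limits. The entropy of any fixed finite family of edge indicators is a weakly continuous function of the measure.

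We use two standard lemmas.

\begin{lemma}[{Shearer; see \cite{CGFS86}}]\label{shearer}
Let $\xi$ be a finite random binary vector, and let $V$ be an independent random set of coordinates that contains each coordinate with probability at least $p$. Then $h(\xi|_V\mid V)\ge p\,h(\xi)$.
\end{lemma}

\begin{lemma}[{Sauer \cite{Sau72}, Shelah \cite{She72}}]\label{sauer}
If $T\subseteq\{0,1\}^m$ does not project onto $\{0,1\}^{d+1}$ on any $d+1$ coordinates, then $|T|\le(m+1)^d$.
\end{lemma}

Our lower bounds will use two elementary observations. First, suppose that $\mu$ is Borel-sampled, and split $[km]$ into sets $A$ and $B$ of sizes $m$ and $sm$. For $a\in A$, let the \defn{row} $R_a$ list the indicators $X_{Y\cup\{a\}}$ for all $s$-subsets $Y$ of $B$. Given $U_B:=\langle U_b\rangle_{b\in B}$, the rows are independent and identically distributed. Hence
\begin{equation}\label{rows}
\Ent\mu(km)\ \ge\ m\cdot h(R_a\mid U_B).
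\end{equation}
Second, suppose that each of the sets $Z_1,\dots,Z_s$ has probability at least $c/m$. Dividing $sm$ independent points into $s$ groups of size $m$ shows that
\begin{equation}\label{hit}
\mathbb P(\text{every $Z_i$ contains one of the $sm$ points})\ \ge\ (1-e^{-c})^s.
\end{equation}

\subsection{Slice dimension}\label{slice-sec}

\begin{definition}
Sets $Y_1,\dots,Y_d$, each consisting of $s$ vertices of a hypergraph $G$, are \defn{shattered} if for every $S\subseteq\{1,\dots,d\}$ there is a vertex $a_S\notin\bigcup_iY_i$ such that $Y_i\cup\{a_S\}$ is an edge exactly when $i\in S$.

The \defn{VC-dimension} of $G$ is the supremum of such $d$. The \defn{slice dimension} of $G$ is defined in the same way, with the added requirement that $Y_i=C\cup\{b_i\}$ for a common set $C$ of $k-2$ vertices. Either dimension is $0$ if there are no such sets.
\end{definition}

The next lemma lets us magnify any configuration of positive probability without leaving the class.

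\begin{lemma}\label{reweight}
Let $\mu\in\Erg(\K)$ be Borel-sampled, let $G\in\Age(\mu)$, and let $w$ be a probability distribution on the vertices of $G$. There is a measure $\nu\in\Erg(\K)$ whose sample $X$ can be coupled with independent labels $\lambda_0,\lambda_1,\dots$ of distribution $w$ so that, almost surely, every $k$-set $J$ with distinct labels is an edge of $X$ exactly when $\{\lambda_i:i\in J\}$ is an edge of $G$.
\end{lemma}

\begin{proof}
Sample $\mu$ from a Borel hypergraph on $[0,1]$, and let $\delta>0$. The tuples $\langle u_v\rangle_{v\in G}$ that induce $G$ form a set of positive measure. By the Lebesgue density theorem, they fill at least a $1-\delta$ fraction of some box $\prod_vI_v$.

Independently for each $i$, draw $\lambda_i$ from $w$ and then draw $U_i$ uniformly from $I_{\lambda_i}$. The distribution of $U_i$ is absolutely continuous, so the hypergraph $X$ induced on these points has its distribution in $\Erg(\K)$. For each $J$, the probability that its labels are distinct and $X_J$ disagrees with $G$ is at most $\delta$. Now take a weak subsequential limit of the joint distribution of $(X,\lambda)$ as $\delta\to0$.
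\end{proof}

\begin{proposition}\label{char}
A hereditary class $\K$ is random-free if and only if there is a number $d$ such that, for every $\mu\in\Erg(\K)$, all members of $\Age(\mu)$ have slice dimension at most $d$.
\end{proposition}

\begin{proof}
Suppose that $d$ exists, and represent $\mu\in\Erg(\K)$ by a function $\Phi$ as in Theorem~\ref{AHK}. Take disjoint sets $A,B,C$ of sizes $2^{d+1}$, $d+1$ and $k-2$. Let $\xi:=\langle\zeta_S\rangle_{\emptyset\ne S\subseteq C}$, and for $v\in A\cup B$ let $\eta_v:=\langle\zeta_{S\cup\{v\}}\rangle_{S\subseteq C}$. Given all of these variables, the indicators $X_{C\cup\{a,b\}}$ for $(a,b)\in A\times B$ are independent. Their means have the form $p(\xi,\eta_a,\eta_b)$ for a single function $p$.

Let $\varepsilon$ be the probability that $0<p<1$. By repeated use of Jensen's inequality, all of the means lie in $(0,1)$ with probability at least $\varepsilon^{|A||B|}$. If $\varepsilon>0$, then every pattern on $A\times B$ has positive probability, which contradicts the choice of $d$. Hence $\Phi=p$ almost everywhere.

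Thus, up to a null set, $\Phi$ does not depend on any variable whose index contains both $a$ and $b$. By symmetry, $\Phi$ is unchanged by averaging over any one variable $\zeta_S$ with $|S|\ge2$. Averaging over these in turn shows that $\Phi$ agrees almost everywhere with a symmetric function of the variables indexed by singletons. So $\mu$ is Borel-sampled.

Conversely, suppose that $\K$ is random-free and that no bound exists. For an invariant measure $\nu$, define
\[
g_\nu(m):=h\bigl(\langle X_{C\cup\{a,b\}}\rangle_{a\in A,\,b\in B}\bigr),
\]
where now $A,B,C$ are disjoint sets of sizes $m$, $m$ and $k-2$. For each $d$, apply Lemma~\ref{reweight} to a hypergraph witnessing slice dimension at least $d$. Give weight $1/k$ to each of the $k-2$ common vertices, weight $1/(kd)$ to each $b_i$, and weight $1/(k2^d)$ to each $a_S$. Call the resulting measure $\nu_d$.

Condition on the labels of $B\cup C$ and on which members of $A$ have labels of the form $a_S$. With probability at least $k^{2-k}$, the labels of $C$ are the $k-2$ common vertices. In that case each of those members of $A$ supplies an independent fair bit for every $b_i$ that occurs as a label in $B$. Therefore
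\[
g_{\nu_d}(m)\ \ge\ k^{2-k}\cdot\frac mk\cdot d\Bigl(1-\Bigl(1-\frac1{kd}\Bigr)^m\Bigr).
\]
A weak subsequential limit $\nu\in\Erg(\K)$ of the $\nu_d$ thus satisfies $g_\nu(m)\ge k^{-k}m^2$ for all $m$.

But $\nu$ is sampled from a Borel hypergraph on $[0,1]$. Given $\delta\in(0,\frac12)$, its edge relation agrees, outside a set of measure at most $\delta$, with a function of $\lfloor qu_1\rfloor,\dots,\lfloor qu_k\rfloor$ for some integer $q$. Hence
\[
g_\nu(m)\ \le\ (2m+k)\log q+m^2h(\mathrm{Bernoulli}(\delta)).
\]
It follows that $g_\nu(m)=o(m^2)$, a contradiction.
\end{proof}

Our examples will be disjoint unions of $k$-partite hypergraphs, which we call their \defn{components}. A \defn{slice} is the $0$--$1$ matrix obtained by fixing one point in each of $k-2$ parts of a component. Its rows and columns are indexed by the remaining two parts, in either order.

\begin{lemma}\label{partite}
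Suppose that a sample from a disjoint union of $k$-partite hypergraphs has slice dimension at least $d\ge1$. Then some slice has $d$ columns on which its rows show all $2^d-1$ non-zero patterns.
\end{lemma}

\begin{proof}
Take a witness $C,b_i,a_S$, and let $a:=a_{\{1,\dots,d\}}$. Each $C\cup\{a,b_i\}$ is an edge. So $C\cup\{a\}$ occupies $k-1$ parts of one component, and every $b_i$ lies in the remaining part. Each $a_S$ with $S\ne\emptyset$ then lies in the same part as $a$.
\end{proof}

\section{Invariant measures concentrated on a random-free class}\label{upper-sec}

We bound the entropy of a sample by the information carried by one vertex when the positions of all other vertices are known. We then read the edges at that vertex one slice at a time.

\emph{In this section, $\mu$ is Borel-sampled, $X$ is its sample at the points $U_0,U_1,\dots$, and $\cU:=\langle U_i\rangle_{i\ge1}$.}

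For a finite family $\mathcal Y$ of $s$-subsets of $\N\setminus\{0\}$, put
\[
\rho(\mathcal Y):=h\bigl(\langle X_{Y\cup\{0\}}\rangle_{Y\in\mathcal Y}\bigm|\cU\bigr).
\]
Let $\mathcal Y_n$ be the family of all $s$-subsets of $\{1,\dots,n-1\}$. The first lemma is an instance of the tensorization of entropy over independent variables.

\begin{lemma}\label{tensor}
For all $n\ge1$, we have $\Ent\mu(n)\le n\,\rho(\mathcal Y_n)$.
\end{lemma}

\begin{proof}
Let $G:=X|_{[n]}$, and write $\mathbf I$ for mutual information. The points $U_0,\dots,U_{n-1}$ are independent and determine $G$. Hence
\[
h(G)=\sum_{i<n}\mathbf I(G,U_{<i};U_i)\le\sum_{i<n}\mathbf I(G,U_{\ne i};U_i)=\sum_{i<n}h(G\mid U_{\ne i}).
\]
Edges avoiding $i$ are determined by $U_{\ne i}$. By symmetry, each term of the last sum equals $\rho(\mathcal Y_n)$.
\end{proof}

\begin{lemma}\label{traces}
If almost surely no $d+1$ members of $\mathcal Y$ are shattered in $X$, then $\rho(\mathcal Y)\le d\log(|\mathcal Y|+1)$.
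\end{lemma}

\begin{proof}
Let $T$ be the support of the conditional distribution of $\langle X_{Y\cup\{0\}}\rangle_{Y\in\mathcal Y}$ given $\cU$. This distribution depends only on the points indexed by $\bigcup\mathcal Y$. Given those points, the infinitely many other vertices provide independent samples from it. So almost surely every pattern in $T$ is realized by a vertex outside $\bigcup\mathcal Y$. Lemma~\ref{sauer} now gives $|T|\le(|\mathcal Y|+1)^d$ almost surely.
\end{proof}

\begin{theorem}\label{upper}
Let $\K$ be a random-free hereditary class, and let $d$ be as in Proposition~\ref{char}. For every $\mu\in\Erg(\K)$ and all $n,N\ge1$,
\[
\Ent\mu(n)\le d\,n^{k-1}\log(n+1)
\qquad\text{and}\qquad
\sum_{n=1}^N\frac{\Ent\mu(n)}{n^k}\le2d\log(N+1).
\]
\end{theorem}

\begin{proof}
For disjoint sets $C,B\subseteq\N\setminus\{0\}$ of sizes $k-2$ and $m$, define
\[
r(m):=\rho\bigl(\{C\cup\{b\}:b\in B\}\bigr).
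\]
This does not depend on the choice of $C$ and $B$. We have $r(0)=0$, and Lemma~\ref{traces} gives $r(m)\le d\log(m+1)$. The increment $\Delta(m):=r(m)-r(m-1)$ is non-negative. It is the entropy of one indicator $X_{C\cup\{0,b\}}$, given $\cU$ and $m-1$ other such indicators with the same $C$.

List the members of $\mathcal Y_n$ in increasing order of their largest elements, breaking ties arbitrarily. Consider a member $Y$ with largest element $m+k-2$, where $m\ge1$, and let $C$ consist of its other elements. There are $m-1$ positive integers $b<m+k-2$ outside $C$, and for each of them $C\cup\{b\}$ precedes $Y$. So $Y$ contributes at most $\Delta(m)$ to the chain rule expansion of $\rho(\mathcal Y_n)$.

The number of sets $Y$ with largest element $m+k-2$ is $\binom{m+k-3}{k-2}\le m^{k-2}$. By Lemma~\ref{tensor},
\[
\Ent\mu(n)\ \le\ n\sum_{m=1}^nm^{k-2}\Delta(m).
\]
The right side is at most $n^{k-1}r(n)$, which proves the first bound.

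Because $k\ge3$, we have $\sum_{n\ge m}n^{1-k}\le2m^{2-k}$. Exchanging the order of summation gives
\[
\sum_{n=1}^N\frac{\Ent\mu(n)}{n^k}\ \le\ \sum_{m=1}^Nm^{k-2}\Delta(m)\sum_{n\ge m}n^{1-k}\ \le\ 2r(N),
\]
which proves the second.
\end{proof}

Comparison with the harmonic series gives the following consequence.

\begin{corollary}\label{liminf}
If $\K$ is random-free and $\mu\in\Erg(\K)$, then
\[
\liminf_{n\to\infty}\frac{\Ent\mu(n)}{n^{k-1}}<\infty.
\]
\end{corollary}

The corollary would be false for graphs. The Borel graph on $[0,1]$ that joins $u$ and $v$ when $u+v>1$ has entropy of order $n\log n$, and its samples lie in the random-free class of threshold graphs.

\section{Invariant measures sampled from nested Latin hypercubes}\label{latin-sec}

We now show that the bound on partial sums is the only obstruction to fast growth.

\emph{In this section, $\cS$ is the class of finite hypergraphs of slice dimension at most $6$.}

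The class $\cS$ is random-free by Proposition~\ref{char}. It is defined by finitely many forbidden induced subhypergraphs, since a witness to slice dimension $7$ has a bounded number of vertices.

In our examples, a single vertex will encode a nested family of Latin hypercubes. Each axis-parallel line follows just one branch of this family, which bounds the slice dimension. Different branches will be subdivided at different rates, which lets us distribute the entropy among the scales as required.

\begin{definition}
A \defn{Latin hypercube} of order $q$ is a subset of $[q]^s$ that meets every axis-parallel line in exactly one point.
\end{definition}

The logarithm of the number of Latin hypercubes has order $q^{s-1}\log q$, as shown by Potapov \cite{Pot18}; sharper estimates are in \cite{LL14} and \cite{Kee18}. The case that we need has a short proof by the familiar method of switching subcubes.

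\begin{lemma}\label{count}
If $q\ge8$ is a power of $2$, then a uniformly random Latin hypercube of order $q$ has entropy at least $4^{-s}q^{s-1}\log q$.
\end{lemma}

\begin{proof}
Identify $[q]$ with a vector space over $\mathbb F_2$. The points with coordinate sum $0$ form a Latin hypercube $\Lambda$. For $y\in\Lambda$ and $a\ne0$, call $\prod_i\{y_i,y_i+a\}$ an \emph{$a$-box}. Half of its points have sum $0$, and we call these its \emph{even half}. The others have sum $a$. An axis-parallel line that meets the box contains one point of each half.

Given boxes whose even halves are disjoint, we may therefore replace each even half in $\Lambda$ by the other half of its box, and obtain a Latin hypercube. The boxes can be recovered from the result, since a point $z$ with sum $a\ne0$ comes from the box $\prod_i\{z_i,z_i+a\}$.

Let $M:=q^{s-1}/2^{2s-1}$, which is a positive integer, and choose $M$ such boxes in succession. For each $a\ne0$, the even halves of the $a$-boxes partition $\Lambda$ into $2^sM$ sets. At each step fewer than $2^{s-1}M$ points of $\Lambda$ have been used. So there are at least $(q-1)2^{s-1}M\ge qM$ choices for the next box. This gives at least $(qM)^M/M!\ge q^M$ Latin hypercubes.
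\end{proof}

\begin{definition}
A \defn{schedule} is a sequence $\cP_0,\cP_1,\dots$ of partitions of $[0,1)$ into half-open dyadic intervals, with $\cP_0=\{[0,1)\}$, in which $\cP_{\ell+1}$ is obtained by cutting each $I\in\cP_\ell$ into $q(I)$ equal pieces. Here $q(I)\ge8$ is a power of $2$.

A \defn{cube of generation $\ell$} is a product of $s$ dyadic intervals of equal length whose first factor lies in $\cP_\ell$.
\end{definition}

The cubes of each generation partition $[0,1)^s$. A cube with first factor $I$ is a grid of $q(I)^s$ cubes of the next generation, its \defn{children}. A \defn{selection} $x$ assigns to every cube $Q$ a set $x_Q$ of its children that forms a Latin hypercube in this grid. We make the selections into a probability space by choosing the $x_Q$ independently and uniformly.

Given $x$, we declare the cube of generation $0$ to be \defn{live}, and we declare a child $Q'$ of $Q$ to be live if $Q$ is live and $Q'\in x_Q$. For $y\in[0,1)^s$, let $\depth_x(y)\in\N\cup\{\infty\}$ be the supremum of the generations of the live cubes containing $y$.

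\begin{definition}
The \defn{hypergraph of a schedule} is the $k$-partite Borel hypergraph whose parts are the space of selections and $s$ copies of $[0,1)$. A selection $x$ forms an edge with points $y_1,\dots,y_s$ from the respective copies when $\depth_x(y_1,\dots,y_s)$ is finite and odd.
\end{definition}

\emph{In the next two lemmas, $\mu$ is sampled from the disjoint union of the hypergraphs of two schedules, with each of the $2k$ parts given mass $1/(2k)$.}

\begin{lemma}\label{six}
We have $\mu\in\Erg(\cS)$.
\end{lemma}

\begin{proof}
Fix one of the schedules. A \emph{branch} is a decreasing sequence of cubes, one from each generation. For branches $z,z'$, let $\delta(z,z')\in\N\cup\{\infty\}$ be the supremum of the generations at which they agree. We claim that the rows and columns of any slice can be labeled by branches so that an entry is $1$ exactly when the value of $\delta$ on its two labels is finite and odd.

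A point $y$ determines the branch $z(y)$ of cubes that contain it. By induction and the Latin property, an axis-parallel line $L$ meets exactly one live cube of each generation. These cubes form a branch $z(x,L)$.

If a slice is obtained by fixing all but one coordinate of $y$, then it is indexed by selections $x$ and by points $y$ of a fixed line $L$. In this case
\[
\depth_x(y)=\delta\bigl(z(x,L),z(y)\bigr).
\]
Otherwise the slice is obtained by fixing $x$ and all but two coordinates of $y$. Its rows and columns correspond to the two families of axis-parallel lines in a plane. Suppose that lines $L$ and $L'$ from these families cross at $y$. A cube is a product set, so it meets both lines if and only if it contains $y$. Hence
\[
\depth_x(y)=\delta\bigl(z(x,L),z(x,L')\bigr).
\]
This proves the claim.

Now take seven columns, labeled $z_1,\dots,z_7$, and a row labeled $z$. Choose $i$ to maximize $t:=\delta(z,z_i)$. Then $\delta(z,z_j)=\min\{t,\delta(z_i,z_j)\}$ for every $j$. So the pattern of the row is determined by $i$, by the set $\{j:\delta(z_i,z_j)\ge t\}$, and by whether $t$ is finite and odd. For fixed $i$ these sets are non-empty and nested, so there are at most seven of them. The rows therefore show at most $7\cdot7\cdot2=98$ patterns. As $98<2^7-1$, Lemma~\ref{partite} completes the proof.
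\end{proof}

\begin{lemma}\label{scale}
There is a constant $c_k>0$, depending only on $k$, with the following property. Suppose that, in one of the two schedules, every interval in a set $\mathcal I\subseteq\cP_\ell$ is cut into pieces of length $2^{-j}$. Then
\[
\Ent\mu(k2^j)\ \ge\ c_k\,2^{js}\sum_{I\in\mathcal I}|I|\log q(I).
\]
\end{lemma}

\begin{proof}
Put $m:=2^j$ and apply \eqref{rows}. Conditioning further on the part that contains $U_a$, we obtain
\[
\Ent\mu(km)\ \ge\ \frac m{2k}\,h(R\mid U_B),
\]
where $R$ is the row of a random selection $x$ for the given schedule, independent of $U_B$.

Let $\cF$ consist of the choices $x_Q$ for cubes of generation less than $\ell$. It determines the family $\mathcal Q$ of live cubes of generation $\ell$ whose first factor lies in $\mathcal I$. For each child $Q'$ of a cube $Q\in\mathcal Q$, let $\xi_{Q'}$ be the indicator of $Q'\in x_Q$.

We first estimate the entropy of $\xi$. Every line parallel to the last axis meets exactly one live cube of generation $\ell$. So for $I\in\mathcal I$, deleting the last coordinate from the members of $\mathcal Q$ with first factor $I$ gives a partition of $I\times[0,1)^{s-2}$. There are thus $|I|^{2-s}$ such members. Since $q(I)=m|I|$, Lemma~\ref{count} gives
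\[
h(\xi\mid\cF)\ \ge\ 4^{-s}\sum_{I\in\mathcal I}|I|^{2-s}q(I)^{s-1}\log q(I)
\ =\ 4^{-s}m^{s-1}\sum_{I\in\mathcal I}|I|\log q(I).
\]

Next we show that $R$ reveals a fixed fraction of this entropy. Let $\cG$ consist of $U_B$ and the choices $x_{Q'}$ for all cubes of generation $\ell+1$. Then $\cG$ is independent of $(\cF,\xi)$. Call an index $Q'$ of $\xi$ \emph{visible} if it contains a point $y$ that lies in no member of $x_{Q'}$ and whose coordinates occur in $U_B$, each in the appropriate part.

Each factor of $Q'$ has mass $1/(2km)$. By \eqref{hit}, the points of $U_B$ supply the coordinates of some $y\in Q'$ with probability at least $(1-e^{-1/(2k)})^s$. By symmetry, a uniformly random Latin hypercube of order $q$ contains any given point with probability $1/q$. Hence, given $\cF$, each index is visible with probability at least
\[
p:=\tfrac12\bigl(1-e^{-1/(2k)}\bigr)^s.
\]

If $y$ witnesses that $Q'$ is visible, then $\depth_x(y)=\ell+\xi_{Q'}$, and $R$ records the parity of this number. The set $V$ of visible indices, and a witness for each, can be found from $(\cF,\cG)$. So $\xi|_V$ is a function of $(R,\cF,\cG)$. Applying Lemma~\ref{shearer} conditionally on $\cF$, we get
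\[
h(R\mid U_B)\ \ge\ h(R\mid\cF,\cG)\ \ge\ h(\xi|_V\mid\cF,\cG)\ \ge\ p\,h(\xi\mid\cF).
\]
The lemma follows with $c_k:=4^{-s}p/(2k)$.
\end{proof}

It remains to choose the schedules. We group the scales into long blocks and let the two schedules serve alternate blocks, so that every subdivision has large order.

\begin{theorem}\label{main}
Let $k\ge3$, and let $f\colon\N\to[0,\infty)$ be non-decreasing. The following are equivalent.
\begin{itemize}
\item[(a)] There are a random-free hereditary class $\K$ and a measure $\mu\in\Erg(\K)$ with $\Ent\mu(n)=\Omega(f(n))$.
\item[(b)] $\sum_{n=1}^Nf(n)/n^k=O(\log N)$.
\item[(c)] There is a measure $\mu\in\Erg(\cS)$ with $\Ent\mu(n)=\Omega(f(n))$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $\cS$ is random-free, (c) implies (a). By Theorem~\ref{upper}, (a) implies (b). Assume (b), and define
\[
\psi_j:=1+2^{-js}f(k2^{j+1}).
\]
By monotonicity, the sum of $f(n)/n^k$ over $k2^{j+1}\le n<k2^{j+2}$ is at least a constant multiple of $\psi_j-1$. Hence there is a constant $K$ such that $\sum_{j<J}\psi_j\le KJ$ for all $J\ge1$.

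Let $D_t:=\{j:2^t\le j<2^{t+1}\}$. For $j\in D_t$ put
\[
w_j:=\frac{\psi_j}{\sum_{i\in D_t}\psi_i}\ \ge\ \frac{\psi_j}{K2^{t+1}}\ \ge\ \frac1{K2^{t+1}}.
\]
Choose $t_0\ge3$ such that $2^{-2^{t-2}}\le1/(K2^{t+2})$ for all $t\ge t_0$.

For each $\tau\in\{t_0,t_0+1\}$ we build a schedule in which, for $\ell\ge1$, every interval of $\cP_\ell$ has length $2^{-j}$ for some $j\in D_{\tau+2\ell-2}$. Let $\cP_1$ consist of the dyadic intervals of length $2^{-2^\tau}$.

Suppose that $\cP_\ell$ has been defined, where $\ell\ge1$, and let $t:=\tau+2\ell$. Divide $[0,1)$ into consecutive half-open segments of lengths $w_j$, for $j\in D_t$. Let $\mathcal I_j$ consist of the intervals of $\cP_\ell$ whose left endpoint lies in the segment indexed by $j$. Form $\cP_{\ell+1}$ by cutting each member of $\mathcal I_j$ into pieces of length $2^{-j}$.

Every $I\in\cP_\ell$ satisfies
\[
2^{-2^{t-1}}<|I|\le2^{-2^{t-2}}.
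\]
The lower bound gives $\log q(I)\ge2^{t-1}$, so this subdivision is permitted. The upper bound is at most $w_j/2$, so the members of $\mathcal I_j$ have total length at least $w_j/2$. Therefore
\[
\sum_{I\in\mathcal I_j}|I|\log q(I)\ \ge\ \frac{w_j}2\cdot2^{t-1}\ \ge\ \frac{\psi_j}{8K}.
\]

Let $\mu$ be the measure obtained from these two schedules. It lies in $\Erg(\cS)$ by Lemma~\ref{six}. Every $t\ge t_0+2$ is treated as above in one of the schedules. So for all large $j$ and all $n$ with $k2^j\le n<k2^{j+1}$, Lemma~\ref{scale} gives
\[
\Ent\mu(n)\ \ge\ \Ent\mu(k2^j)\ \ge\ \frac{c_k}{8K}\,2^{js}\psi_j\ \ge\ \frac{c_k}{8K}\,f(n).
\]
This proves (c).
\end{proof}

In particular, one measure attains the orders of both the pointwise bound and the bound in Corollary~\ref{liminf}.

\begin{corollary}
There is a measure $\mu\in\Erg(\cS)$ for which both
\[
\liminf_{n\to\infty}\frac{\Ent\mu(n)}{n^{k-1}}
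\qquad\text{and}\qquad
\limsup_{n\to\infty}\frac{\Ent\mu(n)}{n^{k-1}\log n}
\]
are positive and finite.
\end{corollary}

\begin{proof}
Let $N_t:=2^{2^t}$ and
\[
f(n):=n^{k-1}+\sum_{t:\,N_t\le n}N_t^{k-1}\log N_t.
\]
The term indexed by $t$ contributes at most $2\log N_t=2^{t+1}$ to $\sum_nf(n)/n^k$. So $f$ satisfies condition (b) of Theorem~\ref{main}, which gives positivity. Finiteness follows from Theorem~\ref{upper} and Corollary~\ref{liminf}.
\end{proof}

The upper bounds could not have been obtained by counting the members of the class. Take a random hypergraph on $[n]$ with edge probability $cn^{-2/5}$, for small $c>0$. The expected number of copies of $K_{4,4}$ in the links of $(k-2)$-sets is at most $c^{16}n^{k-2/5}$. Deleting an edge from each copy leaves, for some outcome, $\Omega(n^{k-2/5})$ edges. Every subset of these edges defines a member of $\cS$. Thus $\log|\cS_n|=\Omega(n^{k-2/5})$, which is far larger than the entropy of any ergodic measure on $\cS$.

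\section{Invariant measures concentrated on an arbitrary class}\label{general-sec}

We finish by comparing random-free classes with general hereditary classes, on the coarser scale of exponents.

\begin{definition}
The \defn{entropy exponent} of a hereditary class $\K$ is
\[
\alpha(\K):=\sup_{\mu\in\Erg(\K)}\ \limsup_{n\to\infty}\frac{\log(1+\Ent\mu(n))}{\log n}.
\]
\end{definition}

We first show that no exponent lies strictly between $1$ and $2$. The dividing line is bounded VC-dimension, which also underlies the jump from polynomial to exponential size for weak regular partitions \cite{Ter24,ST26}.

\begin{proposition}\label{gap}
Let $\K$ be a hereditary class. Either $\Ent\mu(n)=O(n\log n)$ uniformly for $\mu\in\Erg(\K)$, or some $\mu\in\Erg(\K)$ has $\Ent\mu(n)=\Omega(n^2/\log^2n)$.
\end{proposition}

\begin{proof}
Suppose first that some $\mu\in\Erg(\K)$ is not Borel-sampled. In the representation of Theorem~\ref{AHK}, an edge indicator then has positive entropy given the variables $\zeta_{\{i\}}$. Indicators of $k$-sets that pairwise share at most one vertex are independent given these variables. A maximal such family of subsets of $[n]$ has $\Omega(n^2)$ members, so $\Ent\mu(n)=\Omega(n^2)$.

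We may now assume that $\K$ is random-free. If the members of the classes $\Age(\mu)$, for $\mu\in\Erg(\K)$, all have VC-dimension at most $d$, then Lemmas~\ref{tensor} and~\ref{traces} give $\Ent\mu(n)\le dn\log(n^s+1)$.

Otherwise, for each $d$ one of these hypergraphs has shattered sets $Y_1,\dots,Y_d$. Let $w_i:=c/(i\log^2(i+1))$, with $c$ chosen so that $\sum_{i\ge1}w_i=1$. Let each $Y_i$ contribute weight $w_i/(2s)$ to each of its vertices. Divide the remaining weight, which is at least $\frac12$, equally among the vertices $a_S$. Lemma~\ref{reweight} gives a measure $\nu_d$.

Split $[km]$ into sets $A$ and $B$ of sizes $m$ and $sm$. If $w_i\ge1/m$, then by \eqref{hit} all vertices of $Y_i$ occur as labels in $B$ with probability at least $\theta:=(1-e^{-1/(2s)})^s$. Condition on the labels of $B$ and on which members of $A$ have labels of the form $a_S$. Each of those members supplies an independent fair bit for every $Y_i$ whose vertices all occur. Hence
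\[
\Ent{\nu_d}(km)\ \ge\ \frac{\theta m}2\,\bigl|\{i\le d:w_i\ge1/m\}\bigr|.
\]
There are $\Omega(m/\log^2m)$ indices $i\ge1$ with $w_i\ge1/m$. So a weak subsequential limit of the $\nu_d$ has the required growth.
\end{proof}

To obtain the exponents above $2$, we use sets of fractional combinatorial dimension. The random construction in the next lemma is of the kind introduced by Blei and K\"orner \cite{BK84}.

\begin{lemma}\label{sparse}
Let $1\le\beta<s$. There is a constant $K$ such that, for every $N\ge8$, some $H\subseteq[N]^s$ satisfies $|H|\ge N^\beta/2$ and
\[
|H\cap(A_1\times\dots\times A_s)|\le Km^\beta
\quad\text{whenever }|A_1|,\dots,|A_s|\le m.
\]
If $\beta\le s-1$, then $H$ can be chosen inside a Latin hypercube.
\end{lemma}

\begin{proof}
If $\beta\le s-1$, let $\Lambda$ be the Latin hypercube of points with coordinate sum $0$ modulo $N$, and let $\sigma:=s-1$. Otherwise let $\Lambda:=[N]^s$ and $\sigma:=s$. Then $|\Lambda|=N^\sigma$, and $\Lambda$ has at most $m^\sigma$ points in any product of $m$-element sets. If $\beta=\sigma$, take $H:=\Lambda$.

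If $\beta<\sigma$, keep each point of $\Lambda$ independently with probability $N^{\beta-\sigma}$. By Chebyshev's inequality, $|H|\ge N^\beta/2$ with probability at least $\frac12$. Let $K\ge e$ and $1\le m\le N$. By the usual binomial tail bound and the inequality $m^\beta\ge m$, a given product of $m$-element sets contains at least $Km^\beta$ points of $H$ with probability at most
\[
\bigl((e/K)(m/N)^{\sigma-\beta}\bigr)^{Km}.
\]
There are at most $(eN/m)^{sm}$ such products. Choose $K$ so that $K(\sigma-\beta)\ge s$ and $e^s(e/K)^K\le\frac14$. The probability that any of the products contains too many points is then at most $\sum_{m\ge1}4^{-m}<\frac12$.
\end{proof}

\begin{theorem}\label{spectrum}
Let $k\ge3$. The entropy exponents of hereditary classes of $k$-uniform hypergraphs form the set $\{0,1\}\cup[2,k]$. The entropy exponents of random-free hereditary classes form the set $\{0,1\}\cup[2,k-1]$.
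\end{theorem}

\begin{proof}
If $\Ent\mu(k)=0$, then $\Ent\mu$ vanishes identically. For ergodic $\mu$, Theorem~\ref{AHK} gives $\Ent\mu(n)\ge\lfloor n/k\rfloor\Ent\mu(k)$. So no exponent lies in $(0,1)$. The other exclusions follow from Proposition~\ref{gap}, the bound $\Ent\mu(n)\le\binom nk$, and Theorem~\ref{upper}.

The class of edgeless hypergraphs has exponent $0$. The class of hypergraphs consisting of a clique and isolated vertices has at most $2^n$ members on $[n]$ and carries an ergodic measure of positive entropy, so it has exponent $1$. Both classes have slice dimension at most $1$, and hence are random-free. The class of all hypergraphs has exponent $k$.

Now let $2\le\alpha<k$ and $\beta:=\alpha-1$. For $j\ge3$, take $H_j\subseteq[2^j]^s$ from Lemma~\ref{sparse}. Form a $k$-partite hypergraph whose parts are the power set of $H_j$ and $s$ copies of $[2^j]$. A set $x\subseteq H_j$ forms an edge with $y_1,\dots,y_s$ when $(y_1,\dots,y_s)\in x$. Take the disjoint union over $j$, giving each part of component $j$ the uniform measure of mass $c/j^2$, where $c$ is a normalizing constant. Let $\mu$ be the sampled measure and let $\K:=\Age(\mu)$.

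Put $m:=j^22^j$. The row of a random subset of $H_j$ contains an independent fair bit for each point of $H_j$ whose coordinates occur in $U_B$. By \eqref{rows} and \eqref{hit},
\[
\Ent\mu(km)\ \ge\ m\cdot\frac c{j^2}\,(1-e^{-c})^s\,|H_j|\ =\ \Omega(2^{j\alpha}).
\]
Hence $\alpha(\K)\ge\alpha$.

For the reverse inequality we count $\K_n$. Each member is induced by a map from $[n]$ into the disjoint union. Record the index of the part containing each vertex, which vertices lie in a common component, and which vertices have the same image. This takes $O(n\log n)$ bits. Represent each image by the least vertex mapped to it, and list the tuples of representatives that are mapped into some $H_j$. A component receiving $n_j$ vertices contributes at most $Kn_j^\beta$ tuples. As $\beta\ge1$, the list has at most $Kn^\beta$ entries and takes $O(n^\beta\log n)$ bits. Finally, for each vertex in a power-set part, record the listed tuples with which it forms an edge. This takes at most $Kn^{\beta+1}$ bits. These data determine the hypergraph. Thus $\log|\K_n|=O(n^\alpha)$, and so $\alpha(\K)=\alpha$.

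Suppose in addition that $\alpha\le k-1$, so that each $H_j$ can be taken inside a Latin hypercube. A slice that fixes $x$ has at most one $1$ in each row and column. In any other slice, all entries equal to $1$ lie in a single row or in a single column. In neither case do two columns show all three non-zero patterns. By Lemma~\ref{partite} and Proposition~\ref{char}, the class $\K$ is random-free.
\end{proof}

The exponent $k$ is characterized by the leading term studied in \cite{AFP18}. We record this as a consequence of two known results.

\begin{proposition}\label{top}
A hereditary class $\K$ has $\alpha(\K)<k$ if and only if $\Ent\mu(n)=o(n^k)$ for every $\mu\in\Erg(\K)$.
\end{proposition}

\begin{proof}
The forward implication is clear. For the converse, suppose that $\alpha(\K)=k$. Terry \cite{Ter18} proved that every hereditary class satisfies either $\log|\K_N|=\Theta(N^k)$ or $\log|\K_N|=O(N^{k-\varepsilon})$ for some $\varepsilon>0$. The second case is excluded, so $\log|\K_N|\ge c\binom Nk$ for some $c>0$ and all large $N$.

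By Lemma~\ref{shearer} and symmetry, the restriction to $[n]$ of a uniformly random member of $\K_N$ has entropy at least $c\binom nk$. A subsequential limit as $N\to\infty$ is an invariant measure $\nu$ with $\Age(\nu)\subseteq\K$ and $\Ent\nu(n)\ge c\binom nk$.

By \cite[Theorems~2.6 and~2.7]{AFP18}, every invariant measure on hypergraphs arises from an extended hypergraphon $W$, and its entropy function divided by $\binom nk$ tends to $\int h(W)$. Apply this to $\nu$. Fixing the argument of $W$ indexed by $\emptyset$ gives a member of $\Erg(\K)$ for almost every value of that argument. By Fubini's theorem, the corresponding limit is positive for some of these members.
\end{proof}

Thus the two possible extensions of the hypothesis of Hatami and Norine have different consequences when $k\ge3$. If every ergodic measure on a class has entropy $o(n^k)$, then its exponent is less than $k$, but may be arbitrarily close to $k$. If every ergodic measure on the class is Borel-sampled, then its exponent is at most $k-1$.

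Theorem~\ref{main} identifies the lower bounds that an entropy function in a random-free class can satisfy. We do not know exactly which functions such an entropy function can match, up to constant factors, from both above and below.

\end{document}
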